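# A Linear-Dependence Approach to Length-Restricted Line Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *line-pricing problem* asks for simple paths of maximum weight with a bounded number of edges. Borndörfer, Grötschel, and Pfetsch showed that, in a graph with $n$ nodes and $m$ edges, such paths with at most $k-1$ edges from one source to all other nodes can be found deterministically in time $O(m\cdot 2^{O(k)}\cdot\log n)$, where an operation on weights counts as one step. Their proof relies on the derandomization of color coding. We give a short, self-contained proof that also removes the factor $\log n$. It combines Monien's dynamic program with polynomials that go back to Frankl: among any $4^k$ partial paths, one linear dependence identifies a path that can be deleted. No hash families, matroids, or exterior algebra are needed.

## 1 Introduction

*Line planning* is the task of choosing routes and frequencies in a public transport network. Borndörfer, Grötschel, and Pfetsch [4] treat it by column generation. New lines are found by solving a maximum weight path problem, which is $\mathcal{NP}$-hard in general. Their main theorem [4, Theorem 4.1] states that optimal paths with at most $k-1$ edges can be computed in time $O(m\cdot 2^{O(k)}\cdot\log n)$. It follows that the LP relaxation of their model is solvable in polynomial time for lines of logarithmic length.

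The proof in [4] has two parts. The first is a dynamic program for a given coloring of the nodes. The second is a family of $2^{O(k)}\log n$ colorings such that every set of $k$ nodes receives distinct colors in one of them. This family carries most of the difficulty, and it is quoted from Alon, Yuster, and Zwick [1].

This article proves the theorem without such a family. We extend paths edge by edge and store fewer than $4^k$ of them for each end node and length. Each path is assigned a polynomial that is nonzero at a certain point exactly if the path avoids a given set of nodes. Any $4^k$ of these polynomials are linearly dependent. The lightest path in a dependence can be deleted, because a sum that vanishes cannot have exactly one nonzero term. The only outside result used for the theorem is that linear equations can be solved in polynomial time.

Section 2 reviews earlier proofs and the origins of our ingredients. Section 3 fixes the problem and the notation. Section 4 contains the proof and its consequence for line planning. Section 5 compares the argument with its closest predecessor, and Section 6 concludes.

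## 2 Related Work

We concentrate on deterministic methods that can handle weights.

One line of work uses families of colorings or sets that are constructed in advance. Color coding [1] needs perfect hash families, which are obtained by composing several hashing and small-sample-space constructions; see also Naor, Schulman, and Srinivasan [16]. The divide-and-color method of Chen et al. [5] needs universal sets. The algorithm of Nederlof [17], which runs in time $2^{k+o(k)}(n+m)\log n$, uses both splitters and universal sets.

A second line begins with Monien [15]. His dynamic program keeps a *representative family* of partial paths: whenever some partial path avoids a small set of nodes, so does a stored one. Its running time grows like $k!$. Marx [14] observed that the exterior algebra proof of the two-families theorem by Lovász [12] can be used to compute representative families. Fomin, Lokshtanov, Panolan, and Saurabh [8, Theorem 1 of the arXiv version] made this computation single-exponential and allowed weights; see also [6, Section 12.3]. Their method, applied to a uniform matroid, is the simplest complete route to the theorem of [4] that we know in the literature. We take it as our benchmark.

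Our proof belongs to this second line, and its ingredients have precedents. The dynamic program is Monien's. Products of linear forms are the symmetric tensors with which Frankl [9] proved the skew two-families theorem; see [13, Appendix A] for an exposition and Blokhuis [2] for a related proof by resultants. Discarding weighted partial solutions by linear dependence is the idea of [8] and of Bodlaender, Cygan, Kratsch, and Nederlof [3]. Jansen and Pieterse [11] remove constraints whose polynomials are linearly dependent. Wahlström [18] computes representative families from polynomials; he treats linear matroids in the constant-degree setting and points to determinants for the sharp bound.

What we contribute is the use of Frankl's polynomials, in an explicit form, as a rule that deletes one weighted path at a time, and the short proof that results.

## 3 Line-Pricing Model

We are given a graph $G=(V,E)$ with $n$ nodes and $m\ge1$ edges, *weights* $\boldsymbol w\in\mathbb Q^E$ of arbitrary sign, a *source* $s\in V$, and an integer $k\ge 1$. Paths do not repeat nodes. We write $V(p)$ for the node set of a path $p$ and $\boldsymbol w(p)$ for the sum of its edge weights. The *line-pricing problem* is to find, for each node $t\neq s$, an $(s,t)$-path of maximum weight among those with at most $k-1$ edges, or to report that there is none.

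**Graphs:** The graph may be directed or undirected and may have parallel edges. We treat an undirected edge as two opposite arcs of the same weight. Isolated nodes other than $s$ play no role, so we assume $n\le 2m+1$.

**Running Times:** As in the analysis of [4], adding or comparing two weights is one step, and so is handling the name of a node or an edge. We only form sums of fewer than $k$ edge weights, so all these numbers have polynomial encoding length. The number $k$ is part of the input, and no hidden constant depends on it.

**Linear Equations:** We use that Gaussian elimination finds a nonzero solution of a homogeneous rational linear system, if there is one, in a number of bit operations polynomial in the encoding length of the system (Edmonds [7]).

## 4 Path Generation

### 4.1 Deleting One Path

The future of a partial path depends on its last node, its length, its weight, and the nodes that it blocks. The following proposition deals with the last two.

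**Proposition 4.1.** *Let $r=4^k$, and let $S_1,\dots,S_r$ be sets of at most $k$ nodes each, not necessarily distinct, with weights $\omega_1,\dots,\omega_r\in\mathbb Q$. In time $2^{O(k)}$ one can find an index $j^*$ with the following property. If a set $B$ of at most $k-1$ nodes is disjoint from $S_{j^*}$, then it is disjoint from some $S_j$ with $j\ne j^*$ and $\omega_j\ge\omega_{j^*}$.*

*Proof.* Identify the nodes of $U=S_1\cup\dots\cup S_r$ with the integers $1,\dots,|U|$. Other nodes do not affect disjointness, so it suffices to consider $B\subseteq U$. Define polynomials in the variables $\boldsymbol z=(z_0,\dots,z_{k-1})$ by

$$
Q_j(\boldsymbol z)=\prod_{v\in S_j}\big(z_0+z_1v+\dots+z_{k-1}v^{k-1}\big),\qquad j=1,\dots,r .
$$

They have degree at most $k$, and there are only $\binom{2k}{k}<r$ monomials of degree at most $k$ in $k$ variables. Hence there are rationals $\lambda_1,\dots,\lambda_r$, not all zero, such that

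$$
\lambda_1Q_1+\dots+\lambda_rQ_r=0. \tag{1}
$$

Among the indices $j$ with $\lambda_j\neq0$, let $j^*$ be one of minimum weight.

Given $B$, evaluate (1) at the coefficient vector $\boldsymbol z$ of the polynomial $\prod_{b\in B}(x-b)$, whose degree is at most $k-1$. At this point

$$
Q_j(\boldsymbol z)=\prod_{v\in S_j}\ \prod_{b\in B}(v-b),
$$

which is nonzero exactly if $S_j\cap B=\emptyset$. If $B$ is disjoint from $S_{j^*}$, then term $j^*$ of (1) is nonzero. Therefore some term $j\ne j^*$ is nonzero as well. This means that $S_j\cap B=\emptyset$ and $\lambda_j\ne0$, and the latter gives $\omega_j\ge\omega_{j^*}$.

To compute $j^*$, expand each $Q_j$ one factor at a time. Every partial product has fewer than $r$ monomials. Its coefficients are nonnegative integers bounded by $\big(k\,(kr)^{k-1}\big)^k$, because $|U|\le kr$, so they have $O(k^3)$ bits. Thus (1) is a linear system for the $\lambda_j$ of encoding length $2^{O(k)}$, and Gaussian elimination solves it in time $2^{O(k)}$. □

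### 4.2 Algorithm

We maintain a list $L_i(v)$ for every node $v$ and every $i\in\{0,\dots,k-1\}$.

1. Put the path consisting of the single node $s$ into $L_0(s)$. All other lists start empty.
2. For $i=1,\dots,k-1$, perform *round* $i$. For every arc $e=(u,v)$ and every $p\in L_{i-1}(u)$ with $v\notin V(p)$:
   - (a) insert the path $p$ followed by $e$ into $L_i(v)$;
   - (b) if $L_i(v)$ now has $4^k$ members, apply Proposition 4.1 to their node sets and weights, and delete member $j^*$.
3. For every node $t\ne s$, return a heaviest path in $L_1(t)\cup\dots\cup L_{k-1}(t)$, or report that there is no path if these lists are empty.

Every member of $L_i(v)$ is an $(s,v)$-path with $i$ edges. It has at most $k$ nodes, so Proposition 4.1 applies in Step 2(b).

**Theorem 4.1.** *Let $G$ be a directed or undirected graph with $m\geq 1$ edges and rational edge weights, let $s$ be a node, and let $k\ge1$. For all nodes $t\neq s$ together, the algorithm finds a heaviest $(s,t)$-path among those with at most $k-1$ edges, whenever there is one. It is deterministic and takes $O(m\cdot2^{O(k)})$ steps in the model of Section 3.*

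*Proof.* Let $p^*$ be an optimal $(s,t)$-path, with nodes $s=v_0,v_1,\dots,v_h=t$ and arcs $e_1,\dots,e_h$, where $h\le k-1$. Put $B_i=\{v_{i+1},\dots,v_h\}$. Call a path $p$ *$i$-good* if

$$
V(p)\cap B_i=\emptyset\qquad\text{and}\qquad \boldsymbol w(p)\ge w_{e_1}+\dots+w_{e_i}.
$$

We show by induction on $i\le h$ that $L_i(v_i)$ contains an $i$-good path after round $i$. For $i=0$, this holds by Step 1.

Let $p\in L_{i-1}(v_{i-1})$ be $(i-1)$-good. Then $v_i\notin V(p)$, so round $i$ inserts $p$ followed by $e_i$ into $L_i(v_i)$. This path is $i$-good, since $B_i=B_{i-1}\setminus\{v_i\}$. Whenever an $i$-good path is deleted from the list, Proposition 4.1 with $B=B_i$ shows that another one remains. This completes the induction.

For $i=h$ we obtain a path in $L_h(t)$ of weight at least $\boldsymbol w(p^*)$. All stored paths have at most $k-1$ edges, so the path returned for $t$ is optimal.

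No list ever has more than $4^k$ members. Step 2 therefore examines at most $2m\cdot k\cdot4^k$ pairs $(e,p)$, each in time $2^{O(k)}$. Steps 1 and 3 take time $n\cdot2^{O(k)}$, and $n\le2m+1$. □

In particular, the bound $O(m\cdot2^{O(k)}\cdot\log n)$ of [4, Theorem 4.1] holds.

### 4.3 Solving the LP Relaxation

For completeness, we derive the consequence for line planning drawn in [4, Corollary 4.1].

In that model, the edges of an undirected network are divided into *modes*. A *line* of mode $i$ is a path of at most $k$ edges of that mode between two distinct terminals of that mode. A line $\ell$ of mode $i$ has capacity $\kappa_\ell=\kappa_i$, fixed cost $C_i$, and operating cost $c^i_e$ on each of its edges. Every edge $e$ has a frequency bound $\Lambda_e$ and gives two opposite arcs $a(e)$ and $\bar a(e)$; the edge of an arc $a$ is denoted by $e(a)$. Arcs have traveling times $\tau_a$. For each pair $(s,t)$ in a set $D$, a demand $d_{st}$ must be routed on the set $\mathcal P_{st}$ of directed $(s,t)$-paths. All data are nonnegative rationals.

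The variables are passenger flows $y_p$, line frequencies $f_\ell$, and indicators $x_\ell$ for the use of lines. They are linked by $f_\ell\le Fx_\ell$, where $F>0$ is at least as large as every $\Lambda_e$. In the relaxation, $x_\ell=f_\ell/F$ is a feasible and cheapest choice. With $\gamma_\ell=C_i/F+\sum_{e\in\ell}c_e^i$ and $\tau_p=\sum_{a\in p}\tau_a$, the relaxation becomes

$$
\begin{aligned}
\text{(LP)}\qquad \min\ \boldsymbol\tau^{\mathrm T}\boldsymbol y+\boldsymbol\gamma^{\mathrm T}\boldsymbol f&\\
\sum_{p\in\mathcal P_{st}}y_p&=d_{st} &&\text{for all }(s,t)\in D,\\
\sum_{p\ni a}y_p&\le\sum_{\ell\ni e(a)}\kappa_\ell f_\ell &&\text{for all arcs }a,\\
\sum_{\ell\ni e}f_\ell&\le\Lambda_e &&\text{for all edges }e,\\
\boldsymbol y,\boldsymbol f&\ge0 .
\end{aligned}
$$

We use the following form of the equivalence of separation and optimization [10, Sections 6.4 and 6.5]. Suppose that the inequalities of a feasible linear program have polynomial encoding length, and that a violated one can be found in polynomial time whenever one exists. Then one can, in polynomial time, either detect unboundedness or compute optimal solutions of the program and of its dual, the latter given by its nonzero entries.

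**Corollary 4.1.** *If $k\in O(\log n)$, then (LP) can be solved in polynomial time.*

*Proof.* The dual of (LP) maximizes $\boldsymbol d^{\mathrm T}\boldsymbol\pi-\boldsymbol\Lambda^{\mathrm T}\boldsymbol\eta$ subject to $\boldsymbol\mu,\boldsymbol\eta\ge0$ and

$$
\sum_{a\in p}(\tau_a+\mu_a)\ge\pi_{st}\qquad\text{for all }(s,t)\in D,\ p\in\mathcal P_{st}, \tag{2}
$$

$$
\sum_{e\in\ell}\big(\kappa_i(\mu_{a(e)}+\mu_{\bar a(e)})-\eta_e-c_e^i\big)\le C_i/F\qquad\text{for all modes $i$ and lines $\ell$ of mode $i$}. \tag{3}
$$

The zero vector is feasible. To separate a given point, first check the signs of $\boldsymbol\mu$ and $\boldsymbol\eta$. Then check (2) by shortest path computations with nonnegative lengths. Finally, check (3) by applying Theorem 4.1, with $k+1$ in place of $k$, to each mode and each of its terminals. This takes polynomial time, since $2^{O(k)}=n^{O(1)}$. The quoted result now yields an optimal solution of (LP), or it shows that the dual is unbounded, in which case (LP) is infeasible. □

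## 5 Comparison of Proofs

The proof of Theorem 4.1 consists of Sections 4.1 and 4.2. Relative to [4], it dispenses with the colorings, the probability estimate, and the construction of a perfect hash family. With the linear algebra method of [8], it shares the dynamic program and the use of linear dependence. It is simpler than that method in the following respects.

**Disjointness:** In [8], nodes are represented by columns of a Vandermonde matrix over a sufficiently large field, and a set is represented by the vector of its maximal minors. Disjointness is the nonvanishing of a determinant, which is related to these vectors by the generalized Laplace expansion. Here a set is represented by a product, and disjointness is the nonvanishing of $\prod(v-b)$. Writing down the polynomial with root set $B$ also replaces the general-position argument in Frankl's proof.

**Weights:** In [8], one computes a basis of optimal weight and shows that a discarded vector is spanned by basis vectors that are at least as good. Here any single dependence suffices, and its lightest member is deleted.

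**Induction:** The usual treatment shows that representation is transitive and is preserved by unions and extensions of families. Since we delete one path at a time, we only have to follow one optimal path through the lists.

These simplifications need not lead to longer lists. In round $i$, the stored paths have exactly $i+1$ nodes, and $|B_i|\le k-1-i$. The proof of Proposition 4.1 then needs only the variables $z_0,\dots,z_{k-1-i}$, and the $Q_j$ are homogeneous of degree $i+1$. There are $\binom{k}{i+1}$ such monomials, so a deletion is possible as soon as a list has more than $\binom{k}{i+1}$ members. This is the bound that the minors give.

## 6 Conclusions

We proved that maximum weight paths with at most $k-1$ edges from a given source can be found deterministically in $O(m\cdot2^{O(k)})$ steps, counting an operation on weights as one step. The proof uses one count of monomials, one substitution, and one induction along a path. Its merit is simplicity rather than speed. The method of [8] also avoids the factor $\log n$ when field operations have unit cost, and the algorithm of [17] has a much smaller base in the exponential. We have not tested the deletion rule computationally.

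## References

[1] N. Alon, R. Yuster, and U. Zwick, *Color-coding*, J. ACM **42**, no. 4 (1995), pp. 844–856.

[2] A. Blokhuis, *Solution of an extremal problem for sets using resultants of polynomials*, Combinatorica **10**, no. 4 (1990), pp. 393–396.

[3] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, *Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth*, Inform. and Comput. **243** (2015), pp. 86–111.

[4] R. Borndörfer, M. Grötschel, and M. E. Pfetsch, *A column-generation approach to line planning in public transport*, ZIB-Report 05-18, Zuse Institute Berlin, 2005, revised 2006.

[5] J. Chen, J. Kneis, S. Lu, D. Mölle, S. Richter, P. Rossmanith, S.-H. Sze, and F. Zhang, *Randomized divide-and-conquer: Improved path, matching, and packing algorithms*, SIAM J. Comput. **38**, no. 6 (2009), pp. 2526–2547.

[6] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*, Springer, 2015.

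[7] J. Edmonds, *Systems of distinct representatives and linear algebra*, J. Res. Nat. Bur. Standards **71B** (1967), pp. 241–245.

[8] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh, *Efficient computation of representative families with applications in parameterized and exact algorithms*, J. ACM **63**, no. 4 (2016), Article 29; arXiv:1304.4626.

[9] P. Frankl, *An extremal problem for two families of sets*, European J. Combin. **3** (1982), pp. 125–127.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] B. M. P. Jansen and A. Pieterse, *Optimal sparsification for some binary CSPs using low-degree polynomials*, arXiv:1606.03233, 2016.

[12] L. Lovász, *Flats in matroids and geometric graphs*, in Combinatorial Surveys, Academic Press, 1977, pp. 45–86.

[13] S. Lovett, R. Meka, and Y. Wang, *Moonflowers and efficient code sparsification*, arXiv:2605.08676, 2026.

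[14] D. Marx, *A parameterized view on matroid optimization problems*, Theoret. Comput. Sci. **410**, no. 44 (2009), pp. 4471–4479.

[15] B. Monien, *How to find long paths efficiently*, Ann. Discrete Math. **25** (1985), pp. 239–254.

[16] M. Naor, L. J. Schulman, and A. Srinivasan, *Splitters and near-optimal derandomization*, in Proc. 36th FOCS, 1995, pp. 182–191.

[17] J. Nederlof, *Weighted $k$-path and other problems in almost $O^*(2^k)$ deterministic time via dynamic representative sets*, arXiv:2512.08583, 2025.

[18] M. Wahlström, *Representative set statements for delta-matroids and the Mader delta-matroid*, arXiv:2306.03605, 2023.
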